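# Observable Operator Processes Are the Stationary Processes Which Noise Makes Hidden Markov

Claude

*Autonomous unpublished manuscript*

**Abstract:** Observable operator models (OOMs) generate more stationary, finite-valued processes than finite hidden Markov models (HMMs) do. This article shows that the difference does not survive faulty observation. Let each symbol be replaced, independently and with probability $\delta\in(0,1)$, by a uniformly random one. A stationary process has an OOM if and only if its noisy version is exactly a finite HMM. We also determine all memoryless channels which turn every stationary OOM into an HMM.

For a fixed process of dimension $m\ge2$, the noisy version needs $O(\delta^{-(m^2-1)(m-2)/2})$ hidden states as $\delta\to0$. For $m$ divisible by 6, some processes of dimension at most $m$ need $\Omega(\delta^{-m^2/36})$ states. For Jaeger's rotation example with angle $2\pi\theta$, $\theta$ irrational, the number of states has the exact order $\min_{l/q}\,(q+|\theta-l/q|/\delta)$.

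**Zusammenfassung:** Ein stationärer, endlichwertiger Prozess besitzt genau dann ein OOM, wenn er durch unabhängiges, gleichverteiltes Verrauschen seiner Symbole mit einer Rate $0<\delta<1$ zu einem endlichen HMM wird. Für jeden festen solchen Prozess wächst die benötigte Zustandszahl höchstens polynomiell in $1/\delta$. Der Exponent ist höchstens kubisch und im ungünstigsten Fall mindestens quadratisch in der Dimension.

## 1 Introduction

Jaeger [8] singles out HMMs among OOMs by two properties. The operators have the diagonal form $\tau_a=\mu o_a$, and the entries of $\mu$ and $o_a$ are probabilities. He shows that the first property can always be arranged, and he gives an example for which the second cannot. He then asks for a more general understanding of the difference between the two classes.

This article asks what becomes of the difference when the *observer* makes mistakes. The system runs undisturbed, but now and then a symbol is recorded wrongly. Does the recorded process have a finite HMM?

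The first theme of the article is that it always does, and that this characterizes OOMs among stationary finite-valued processes (Proposition 5). It suffices that every input symbol can produce every output symbol. Apart from output symbols which never occur, this condition cannot be weakened (Proposition 8). No ergodicity is assumed, and the HMM is exact.

The second theme is the number of hidden states. For a fixed process it is polynomial in the inverse noise level, with an exponent bounded in terms of the dimension alone (Proposition 4). This exponent can grow quadratically with the dimension (Proposition 10), because a process can protect its state against observation errors, much as a code does. For a family which contains Jaeger's example, the number of states is determined up to constant factors (Proposition 9).

That example gives a good picture of the mechanism. Its states lie in a disc. The symbol $a$ rotates the disc by an irrational multiple of $2\pi$, while $b$ and $c$ reset the state to a fixed interior point. An HMM would yield an invariant polygon, and the rotation admits none. Under noise, however, a recorded $a$ may really have been a reset. Each recorded $a$ therefore also pulls the observer's state slightly inwards, and this leaves room for a polygon.

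In general, a single error need not pull the state inwards. We shall see that $m^2-1$ consecutive errors always do, and that a number of errors of order $m^2$ can be necessary.

The relation between HMMs and invariant polyhedral cones goes back to Dharmadhikari [3] and Heller [7], and early counterexamples are in [6]. Anderson [1] and Vidyasagar [13] obtain HMMs from additional positivity or forgetting hypotheses. Fitting a polytope between a cone and a strictly contracted image of it is a familiar device in that literature.

The closest work on noise known to me is by Fanizza, Lumbreras and Winter [5]. They depolarize the *memory* of a particular qubit model at rate $\delta$. Using eigenvalue restrictions for non-negative matrices, they prove a lower bound of order $\delta^{-1/2}$ on the number of classical states, for the worst rotation angle. They also raise the general question of classical simulation under noise. Here the noise acts only on the output, so that it is defined without reference to a model, and all stationary OOMs are covered. Our lower bounds also use eigenvalues. Section 3 adapts an argument of Sanz, Pérez-García, Wolf and Cirac [12].

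## 2 From OOMs to their noisy versions

In this section we fix the terminology and recall how an HMM is read off from a cone. All alphabets are finite, and all processes are stationary unless stated otherwise.

An *OOM* consists of a finite-dimensional real vector space $V$, operators $(\tau_a)_{a\in\Sigma}$, a vector $w_0$, and a linear functional $\sigma$, the internal sum. With $\mu=\sum_a\tau_a$, one requires $\sigma\mu=\sigma$, $\mu w_0=w_0$ and $\sigma w_0=1$. The word probabilities are
$$P[u]=\sigma\tau_uw_0\ge0,\qquad \tau_{a_1\ldots a_k}=\tau_{a_k}\cdots\tau_{a_1}.$$
The *dimension* of a process is the least possible $\dim V$. We use two standard facts (cf. [8], section 4).

* **(M1)** An OOM is minimal iff the vectors $\tau_uw_0$ span $V$ and the functionals $\sigma\tau_u$ span its dual.
* **(M2)** A minimal OOM is a quotient of the restriction of any equivalent OOM to the span of its vectors $\tau_uw_0$.

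An *HMM with $N$ states* is an OOM on $\mathbb R^N$, with $\sigma$ the coordinate sum, in which $\tau_a=\mu o_a$, the $o_a$ are diagonal, and $\mu$, $o_a$, $w_0$ are non-negative. Let $N(X)\le\infty$ be the least number of states of an HMM for the process $X$.

**Definition 1** *A* channel *is a non-negative matrix $W=(W_{ba})_{b\in\Gamma,a\in\Sigma}$ with column sums 1. The process $WX$ arises from $X$ by replacing each symbol $a$, independently, by $b$ with probability $W_{ba}$. For $\Gamma=\Sigma$ and $W_{ba}=(1-\delta)1_{\{a=b\}}+\delta/|\Sigma|$, we write $X^\delta$ for $WX$.*

An OOM for $X$ gives one for $WX$, with the same $\mu$, $w_0$ and $\sigma$, and with the operators
$$\tau^W_b=\sum_aW_{ba}\tau_a. \tag{1}$$

The next proposition is the classical construction of [3, 7], with the states counted.

**Proposition 1** *Consider an OOM over $\Gamma$ and a convex cone $K$ which is invariant under all $\tau_b$, with $\sigma>0$ on $K\setminus\{0\}$. Let $C\subseteq K$ be a cone with $k$ generators which contains $w_0$. Suppose that, for some $n\ge1$, we have $\tau_uC\subseteq C$ for all words of length $n$. Then the process has an HMM with at most $n|\Gamma|^nk$ states.*

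**Proof.** Take the nonzero vectors $\tau_ux$, where $|u|<n$ and $x$ is a generator of $C$, and normalize them to internal sum 1. Let them be the columns of a matrix $G$. There are at most $n|\Gamma|^{n-1}k$ of them, and they generate an invariant cone. Hence $\tau_bG=GT_b$ with non-negative matrices $T_b$. Applying $\sigma$ shows that $M=\sum_bT_b$ has column sums 1.

Write $w_0=Gy$ with a probability vector $y$. Then $GM^jy=\mu^jw_0=w_0$ for all $j$. Replacing $y$ by the Cesàro limit of $M^jy$, we may assume $My=y$. Moreover, $P[u]$ is the coordinate sum of $T_uy$.

Now consider the Markov chain which moves from $(i,b')$ to $(j,b)$ with probability $(T_b)_{ji}$. The weights $(T_by)_j$ form a stationary distribution, and the second coordinate of the chain has the word probabilities $P[u]$. □

## 3 Cyclic components and a Wielandt bound

In this section we fix a minimal OOM of dimension $m\ge2$ and examine how $\mu$ moves vectors into the interior of the cone
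$$K=\{x\in V\mid \sigma\tau_ux\ge0\text{ for all }u\}.$$

This cone is closed, convex and invariant, and it contains all $\tau_uw_0$. If $x\in K$ and $\sigma x=0$, then $\sum_{|u|=k}\sigma\tau_ux=0$ for every $k$, so $x=0$ by (M1). Thus $K\cap\{\sigma=1\}$ is compact.

Let $\mathcal S_k$ be the span of the operators $\tau_u$ with $|u|=k$. Since $\mu w_0=w_0$, the spaces $\mathcal S_kw_0$ increase with $k$. Hence $\mathcal S_Lw_0=V$ for some $L$. The vector $w_0=\sum_{|u|=L}\tau_uw_0$ is then the sum of a spanning family in $K$, so it is interior to $K$.

We first separate the ergodic components and their periodic phases. For the behaviour of the dimension under ergodic decomposition, compare [10].

**Proposition 2** *There are a decomposition $V=V_1\oplus\dots\oplus V_\ell$, a permutation $\varphi$ of the indices, and vectors $w_i\in V_i$ with $\sigma w_i=1$, such that:*

1. *$K$ is the direct sum of the cones $K_i=K\cap V_i$, and $\tau_aV_i\subseteq V_{\varphi(i)}$ for all $a$.*
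2. *$w_0$ is a positive combination of the $w_i$, each $w_i$ is interior to $K_i$ within $V_i$, and $\mu w_i=w_{\varphi(i)}$.*
3. *For $x\in V_i$, we have $\mu^kx-\sigma(x)\,w_{\varphi^k(i)}\to0$ as $k\to\infty$.*

**Proof.** Let $P$ also denote the law of $(X_0,X_1,\ldots)$, and let $S$ be the shift. For $x=\tau_vw_0$, the numbers $\sigma\tau_ux$ are the cylinder values of the measure
$$A\mapsto \mathrm{Prob}[X_{-|v|}\ldots X_{-1}=v,\ (X_0,X_1,\ldots)\in A],$$
which is at most $P$. By linearity, every $x\in V$ gives a signed measure $h_xP$ with bounded density. The map $x\mapsto h_x$ is injective, $h_{w_0}=1$, and $x\in K$ iff $h_x\ge0$. For bounded $g$,
$$\int h_{\tau_ax}\,g\,dP=\int h_x\,1_{\{X_0=a\}}\,(g\circ S)\,dP. \tag{2}$$

Let $H$ be the complex span of the $h_x$. Let $E$ be the span of all bounded $f$ with $f\circ S=\lambda f$ for some $|\lambda|=1$. We claim that $E\cdot H\subseteq H$.

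Take such an $f$, a word $v$, and $\varepsilon>0$. Choose $g$, depending on the first $k$ coordinates only, with $\|f-g\|_1<\varepsilon$. For $j\ge\max(k,|v|)$ we have
$$f(X_0,X_1,\ldots)=\lambda^jf(X_{-j},X_{-j+1},\ldots).$$
If $f$ is replaced by $g$ on the right, we obtain a function of $X_{-j},\ldots,X_{-1}$. Therefore $f\,h_{\tau_vw_0}$ is within $\varepsilon$, in $L^1$, of a linear combination of the $h_{\tau_{v'}w_0}$ with $|v'|=j$. Since $H$ is finite-dimensional, it is closed, and the claim follows.

In particular $E\subseteq H$. So $E$ is a finite-dimensional algebra which contains 1 and is closed under conjugation. It therefore consists of the functions which are constant on the cells $A_1,\ldots,A_\ell$ of a finite partition, modulo null sets. Composition with $S$ is an automorphism of $E$, so $S^{-1}A_{\varphi(i)}=A_i$ for a permutation $\varphi$.

Put $V_i=\{x\mid h_x=0\text{ off }A_i\}$, and define $w_i$ by $h_{w_i}=1_{A_i}/P(A_i)$. Multiplication by $1_{A_i}$ preserves $H$ and positivity. Together with (2), this proves 1. Statement 2 follows from 1, because $w_0=\sum_iP(A_i)w_i$ is interior to $K$, is fixed by $\mu$, and $\sigma\mu=\sigma$.

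For 3, let $\mu$ act on $H$. By (2), $(\mu h)\circ S$ is the conditional expectation of $h$ given $X_1,X_2,\ldots$. Hence $\mu$ is an $L^2$-contraction, and its eigenvalues of modulus 1 have no nontrivial Jordan blocks. If $\mu h=\lambda h$ with $|\lambda|=1$, the conditional expectation preserves the norm of $h$. Then $h=\lambda\,h\circ S$, so $h\in E$.

Consequently, the distance of $\mu^kx$ from the span of the $w_j$ tends to 0. Projecting on $V_{\varphi^k(i)}$ and using $\sigma\mu^kx=\sigma x$ gives 3. □

For general cones, the number of steps which a map needs to reach the interior is not bounded in terms of the dimension. Here it is bounded, because $\mu$ is the sum of the operators of a minimal OOM. Step 2 below follows the proof of Lemma 2(b) in [12], with $\mu$ in the role of the distinguished operator.

**Proposition 3** *Let $n=m^2-1$. For every nonzero $x\in K_i$, the vector $\mu^nx$ is interior to $K_{\varphi^n(i)}$ within $V_{\varphi^n(i)}$.*

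**Proof.** We may assume $\sigma x=1$.

*Step 1: $\mathcal S_kx=V_{\varphi^k(i)}$ for all large $k$.* Projecting $\mathcal S_Lw_0=V$ on the components gives $\mathcal S_Lw_j=V_{\varphi^L(j)}$. Spanning is an open condition, so the same holds for all vectors of $V_j$ near $w_j$. By Proposition 2(3), this applies to $\mu^{k-L}x$ for large $k$. Finally, $\mathcal S_L\mu^{k-L}\subseteq\mathcal S_k$, since $\mu\in\mathcal S_1$.

*Step 2: $w_{\varphi^n(i)}\in\mathcal S_nx$.* Let $\Pi$ be the projection on the range of $\mu^m$ along the kernel of $\mu^m$, and let $\nu\ge1$ be its rank. Then $\Pi$ commutes with $\mu$, the map $\mu$ is invertible on $\Pi V$, and $\mu^j=\mu^j\Pi$ for $j\ge m-\nu$.

The projection $\Pi$ is a polynomial in any positive power of $\mu$, so it preserves each $V_j$. Hence $\mu$ maps $\Pi V_j$ bijectively onto $\Pi V_{\varphi(j)}$. Also $w_j\in\Pi V_j$.

Put $\mathcal R_k=\Pi\mathcal S_k$. These spaces of operators satisfy
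$$\mu\mathcal R_k\subseteq\mathcal R_{k+1},\qquad \dim\mu\mathcal R_k=\dim\mathcal R_k,\qquad 1\le\dim\mathcal R_k\le m\nu.$$
So $\mathcal R_{k+1}=\mu\mathcal R_k$ for some $k\le k_0:=m\nu-1$. Since $\mathcal R_{k+1}$ is the span of $\mathcal R_k\mathcal S_1$, this equality persists for all larger $k$. Thus $\mathcal R_k=\mu^{k-k_0}\mathcal R_{k_0}$ for $k\ge k_0$.

Evaluate this at $x$ for large $k$. Step 1 and the invertibility of $\mu$ on $\Pi V$ give $\mathcal R_{k_0}x=\Pi V_{\varphi^{k_0}(i)}$. Now $k_0+m-\nu=(m-1)(\nu+1)\le n$, and therefore
$$\mathcal S_nx\ \supseteq\ \mu^{n-k_0}\mathcal S_{k_0}x\ =\ \mu^{n-k_0}\mathcal R_{k_0}x\ =\ \Pi V_{\varphi^n(i)}\ \ni\ w_{\varphi^n(i)}.$$

*Step 3.* Put $j=\varphi^n(i)$, and suppose that $\mu^nx$ is not interior to $K_j$. Then some nonzero functional on $V_j$ is non-negative on $K_j$ and vanishes at $\mu^nx=\sum_{|u|=n}\tau_ux$. It vanishes at every summand, hence at $w_j$ by Step 2. This is impossible, since $w_j$ is interior. □

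## 4 From noisy OOMs back to HMMs

In this section we construct the HMM. We use the following theorem of Bronshtein and Ivanov [2].

*For every convex body $B\subset\mathbb R^d$, $d\ge1$, and every $0<\eta\le1$, some polytope with at most $C_B\,\eta^{-(d-1)/2}$ vertices is within Hausdorff distance $\eta$ of $B$.*

We may take the polytope inside $B$, since moving each vertex to the nearest point of $B$ at most doubles the distance.

**Proposition 4** *Let $X$ be a stationary process of finite dimension $m\ge2$. Let $W$ be a channel with output alphabet $\Gamma$, all of whose entries are at least $\kappa>0$. Then*
$$N(WX)\le C\,\kappa^{-(m^2-1)(m-2)/2},$$
*where $C$ depends only on $X$ and $|\Gamma|$.*

**Proof.** We use the notation of section 3, with $n=m^2-1$ and $B_i=K_i\cap\{\sigma=1\}$. By Proposition 3 and compactness, there is a $\xi\in(0,1)$ such that
$$\mu^nx-\xi\,w_{\varphi^n(i)}\in K_{\varphi^n(i)}\qquad\text{for all } i \text{ and all }x\in B_i.$$
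Put $\varepsilon=\xi\kappa^n$ and $B_j^\varepsilon=w_j+(1-\varepsilon)(B_j-w_j)$.

Let $u\in\Gamma^n$, $x\in B_i$ and $j=\varphi^n(i)$. By (1), $\tau^W_u$ is a combination of all $\tau_v$, $v\in\Sigma^n$, with coefficients in $[\kappa^n,1]$. Hence
$$\tau_u^Wx-\varepsilon w_j\in K_j,\qquad \sigma\tau_u^Wx\le1.$$
After normalization, $\tau_u^Wx$ is therefore a convex combination of $w_j$ and a point of $B_j$, with weight at least $\varepsilon$ on $w_j$. Thus $\tau^W_ux$ lies in the cone over $B_j^\varepsilon$.

Next we choose polytopes with $B_j^\varepsilon\subseteq Q_j\subseteq B_j$. If $B_j$ is a point, take $Q_j=B_j$. Otherwise $B_j$ contains a ball of some radius $r_0\le1$ about $w_j$ in its affine hull, whose dimension is at most $m-1$. Take $Q_j\subseteq B_j$ within Hausdorff distance $\varepsilon r_0$ of $B_j$, with $O(\varepsilon^{-(m-2)/2})$ vertices. With the origin at $w_j$, the support function of $Q_j$ is at least $1-\varepsilon$ times that of $B_j$. So $Q_j\supseteq B_j^\varepsilon$.

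The cone generated by all the $Q_j$ contains $w_0$, and every $\tau_u^W$ with $|u|=n$ maps it into itself. Apply Proposition 1. □

This yields the announced characterization.

**Proposition 5** *For a stationary process $X$ with values in a finite alphabet $\Sigma$, the following are equivalent:*

1. *$X$ is generated by an OOM.*
2. *$WX$ has a finite HMM for every channel $W$ with strictly positive entries.*
3. *$X^\delta$ has a finite HMM for some $\delta\in(0,1)$.*
4. *$WX$ has a finite HMM for some channel $W$ of rank $|\Sigma|$.*

**Proof.** 1 ⇒ 2 is Proposition 4, since a process of dimension 1 is i.i.d. The implications 2 ⇒ 3 ⇒ 4 are immediate.

For 4 ⇒ 1, let $U$ be a left inverse of $W$. The row vector $\mathbf 1^T-\mathbf 1^TU$ annihilates $W$. Adding it to one row of $U$, we may assume that $U$ has column sums 1. If $T_b$ are the operators of an HMM for $WX$, put $\tau_a=\sum_bU_{ab}T_b$. Then $\sum_a\tau_a=\sum_bT_b$. Expanding products and using $UW=I$ shows that the $\tau_a$ give the word probabilities of $X$. □

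The result can be restated in terms of the diagonal forms of [8], Proposition 19. The hidden dynamics can always be made an ordinary Markov chain, at the price of slightly negative observation weights.

**Proposition 6** *Let $X$ be generated by an OOM, and let $0<\delta<1$. Consider the diagonal-form OOMs for $X$ in which $\mu$ and $w_0$ are non-negative, and all diagonal entries of the $o_a$ are at least $-\delta/((1-\delta)|\Sigma|)$. Such OOMs exist, and their least dimension is $N(X^\delta)$.*

**Proof.** We have $\sum_ao_a=I$, because $\mu=\mu\sum_ao_a$ and $\mu$ has no zero column. So the noise (1) leaves $\mu$ and $w_0$ unchanged and replaces $o_a$ by $(1-\delta)o_a+(\delta/|\Sigma|)I$. This is a bijection from the models described onto the HMMs for $X^\delta$. □

## 5 On the number of hidden states

In this section we derive a lower bound. It shows that the condition on the channel is needed, and it gives the exact order of $N(X^\delta)$ in a family of examples.

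**Definition 2** *For real $\theta$ and $\eta>0$, put*
$$\Phi_\theta(\eta)=\min_{q\ge1,\ l\in\mathbb Z}\Big(q+\frac{|\theta-l/q|}{\eta}\Big),$$
*where $q$ is an integer. An eigenvalue of $\tau_z$ in a minimal OOM is called a* visible eigenvalue *of the word $z$.*

For irrational $\theta$, we have $\Phi_\theta(\eta)\to\infty$ as $\eta\to0$. By (M2), a visible eigenvalue occurs in every OOM of the process. A number $\lambda\neq0$ is certainly visible if $\lambda^k$ occurs with a nonzero coefficient in a sequence $k\mapsto P[z^kv]$.

We need an inequality of Dmitriev and Dynkin [4] (see also [9]). *If $T$ is a non-negative $N\times N$ matrix of spectral radius at most 1, then each eigenvalue $\zeta$ satisfies*
$$|\mathrm{Im}\,\zeta|\le\frac N\pi\,(1-\mathrm{Re}\,\zeta). \tag{3}$$
Their bound has the smaller factor $\cot(\pi/N)$ for $N\ge3$. For $N\le2$ all eigenvalues are real.

**Proposition 7** *Suppose that $\tau_z$ has spectral radius $\rho>0$ in some OOM for $Y$. Suppose also that $z$ has a visible eigenvalue $\lambda$ with $|\lambda/\rho-e^{2\pi i\theta}|\le\eta$. Then $N(Y)\ge\Phi_\theta(\eta)/5$.*

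**Proof.** Take an HMM for $Y$ with $N=N(Y)<\infty$ states and operators $T_a$. All its states have positive stationary probability, since the others could be deleted. So $P[z^k]$ is at least a positive constant times the sum of the entries of $T_z^k$. Hence $T_z$ has spectral radius at most $\rho$. It also has the eigenvalue $\lambda$.

By Dirichlet's theorem, there are $q\le4N$ and $l$ such that $\psi=2\pi(q\theta-l)$ satisfies $|\psi|\le\pi/(2N)$. The eigenvalue $\zeta=(\lambda/\rho)^q$ of $(T_z/\rho)^q$ satisfies $|\zeta-e^{i\psi}|\le q\eta$. Thus (3) gives
$$\frac{2|\psi|}{\pi}-q\eta\ \le\ \frac N\pi\Big(\frac{\psi^2}2+q\eta\Big)\ \le\ \frac{|\psi|}4+\frac{Nq\eta}\pi .$$
It follows that $|\psi|\le6Nq\eta$, and so $|\theta-l/q|\le N\eta$. Therefore $\Phi_\theta(\eta)\le5N$. □

**Proposition 8** *A channel $W$ turns every stationary process of finite dimension over $\Sigma$ into a finite HMM iff each row of $W$ is either zero or strictly positive.*

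**Proof.** If the condition holds, delete the zero rows and use Proposition 5.

Otherwise $W_{ba}>0=W_{ba'}$ for some $a,a',b$. We use a renewal process of the kind considered in [6]. Fix an irrational $\theta$ and put
$$s_k=4^{-k}(2+\cos2\pi k\theta)/3,\qquad k\ge0. \tag{4}$$
This sequence is positive and decreasing, and $s_0=1$.

Let $V$ be the three-dimensional space of sequences spanned by the shifts of $s$. Put $\sigma f=f_0$, let $\tau_a$ be the left shift, and put $\tau_{a'}f=(f_0-f_1)s$. All other operators are zero. Let $w_0$ be the sequence $(\sum_{j\ge k}s_j)_{k\ge0}$, normalized to internal sum 1. Then $\sigma\mu=\sigma$ and $\mu w_0=w_0$, and the operators preserve the cone of non-negative, non-increasing sequences. So this is an OOM.

The operator $\tau_b^W=W_{ba}\tau_a$ has spectral radius $\rho=W_{ba}/4$. The output gives the word $b^k$ the probability $W_{ba}^k(w_0)_k$, in which $(\rho e^{2\pi i\theta})^k$ has a nonzero coefficient. Proposition 7 therefore applies for every $\eta>0$, and $N(WX)=\infty$. □

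We now turn to the example in section 5 of [8]. On $\mathbb R^3$, let $R$ be the rotation by $2\pi\theta$ about the axis through $o=(1,1,1)/3$. Let $g=(0,1,0)$, and let $\beta$ and $\gamma$ be the functionals with coefficients $(1,2,3)/8$ and $(3,2,1)/8$. The operators are
$$\tau_a=R/2,\qquad \tau_bx=\beta(x)g,\qquad\tau_cx=\gamma(x)g.$$
Note that $\beta+\gamma=\sigma/2$.

In the plane $\{\sigma=1\}$, let $D$ and $D_0$ be the discs about $o$ with radii $\sqrt2$ and $\sqrt{2/3}$. Both $\beta$ and $\gamma$ are non-negative on $D$, and $g\in D_0$. The stationary vector is
$$x_*=\sum_{j\ge0}2^{-j-1}R^jg\in D_0 .$$
It differs from $o$, since $(2I-R)(x_*-o)=g-o$.

We protect this process against errors by the substitution
$$a\mapsto z:=ad^{\,p-1},\qquad b\mapsto b^r,\qquad c\mapsto cb^{r-1}.$$
The use of two coprime lengths is borrowed from Wielandt's extremal matrices.

**Definition 3** *Let $p,r\ge1$ be coprime. Take two directed cycles, of lengths $p$ and $r$, which share a single node $0$. Each node of the $p$-cycle carries a copy of $\mathbb R^3$, and each other node carries a copy of the line $\mathbb Rg$.*

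* *The first edge of the $p$-cycle has label $a$ and acts as $R/2$. Its other edges have label $d$ and act as the identity.*
* *The first edge of the $r$-cycle is doubled. Its two copies have labels $b,c$ and act as $x\mapsto\beta(x)g$ and $x\mapsto\gamma(x)g$. Its other edges have label $b$ and act as the identity.*

*On the direct sum of the node spaces, the operator of a symbol is the sum of the edge maps with that label, and $\sigma$ is the coordinate sum. The vector $w_0$ is proportional to $x_*$ at node $0$, to $Rx_*/2$ at the other nodes of the $p$-cycle, and to $g/2$ at the remaining nodes, with a common factor. The resulting process, over the alphabet of labels which occur, is $X_{\theta,p,r}$.*

One checks directly that $\sigma\mu=\sigma$ and $\mu w_0=w_0$. Let $K_D$ be the cone generated by the copies of $D$ on the $p$-cycle and the copies of $g$ elsewhere. It is invariant and contains $w_0$. So we have an OOM, of dimension $3p+r-1$. For $p=r=1$ it is Jaeger's example.

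**Proposition 9** *Let $\theta$ be irrational, let $p,r$ be coprime, and put $X=X_{\theta,p,r}$. There is a constant $C=C(\theta,p,r)$ such that, for all sufficiently small $\delta>0$,*
$$C^{-1}\,\Phi_\theta(\delta^{pr})\ \le\ N(X^\delta)\ \le\ C\,\Phi_\theta(\delta^{pr}).$$

**Proof.** Put $\alpha=1-\delta+\delta/|\Sigma|$ and $t=\delta/(\alpha|\Sigma|)$. Then $\delta/4\le t\le1$ and $t=O(\delta)$. By (1), the noisy operators are
$$\tau_u^\delta=\alpha^{|u|}\sum_\omega t^{\,\mathrm{dist}(u,\omega)}\,\tau_\omega. \tag{5}$$
Here $\omega$ runs over the paths of length $|u|$, and $\tau_\omega$ is the product of the edge maps along $\omega$. The exponent is the Hamming distance between $u$ and the label sequence of $\omega$.

*Lower bound.* Write $M(t)=\alpha^{-p}\tau^\delta_z$ in blocks $M_{00},M_{01},M_{10},M_{11}$, where the index 0 stands for node $0$ and the index 1 for all other nodes. At $t=0$ the only nonzero block is $M_{00}=R/2$.

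Consider a path from node $0$ to node $0$ whose length is divisible by $p$. If it goes round the $r$-cycle $j\ge1$ times, then $p$ divides $jr$, so $j\ge p$. The path then carries at least $pr$ labels $b$ or $c$, and neither symbol occurs in $z$.

Every path which contributes to $M_{00}-R/2$ is of this kind. So is every path which contributes to $M_{01}M_{11}^jM_{10}$, since it is away from node $0$ at time $p$. All these polynomials in $t$ are therefore divisible by $t^{pr}$.

Let $|\lambda|\ge1/4$ and let $|t|$ be small. By the Schur complement formula, $\lambda$ is an eigenvalue of $M(t)$ iff it is an eigenvalue of
$$M_{00}+\sum_{j\ge0}\lambda^{-j-1}M_{01}M_{11}^jM_{10}.$$
This matrix is holomorphic and bounded in $t$ on a fixed disc about 0, uniformly in $\lambda$. By the Schwarz lemma it equals $R/2+O(t^{pr})$. Since $R$ is normal, every eigenvalue of $M(t)$ of modulus at least $1/4$ is within $O(t^{pr})$ of one of
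$$1/2,\qquad \lambda_0=e^{2\pi i\theta}/2,\qquad \bar\lambda_0.$$

It remains to check visibility. For the noiseless process, $P[z^kc]$ is a positive constant times $2^{-k}\gamma(R^kx_*)$. Since $x_*\ne o$ and $\gamma$ is not constant on $D$, the eigenvalue $\lambda_0$ is visible.

Now apply the noise to a minimal OOM for $X$. The result is minimal for $X^\delta$ by (M1), because the channel is invertible. By continuity of eigenvalues, $z$ has a visible eigenvalue $\lambda(\delta)$ for $X^\delta$ which tends to $\lambda_0$. It is also an eigenvalue of $\alpha^pM(t)$.

Hence $\lambda(\delta)=\alpha^p(\lambda_0+O(t^{pr}))$, and the spectral radius of $\alpha^pM(t)$ is $\alpha^p(1/2+O(t^{pr}))$. Proposition 7 applies with $\eta=C'\delta^{pr}$ for some constant $C'\ge1$. Finally, $\Phi_\theta(C'\delta^{pr})\ge\Phi_\theta(\delta^{pr})/C'$.

*Upper bound.* Put $\eta=\delta^{pr}$, and let $l/q$ attain $\Phi_\theta(\eta)$. With a constant $C_1$ to be fixed below, let $k$ be the least multiple of $q$ such that
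$$k\ge6+C_1|\theta-l/q|/\eta .$$
Then $k\le(7+C_1)\Phi_\theta(\eta)$.

Let $Q$ be a regular $k$-gon inscribed in $D$, and let $\|\cdot\|_Q$ be its gauge with centre $o$. Since $k\ge6$, all points of $D_0$ have gauge at most $2/3$. Turning a vertex by an angle $\psi$ with $0\le\psi\le2\pi/k$ gives a point of gauge
$$\cos\psi+\tan(\pi/k)\sin\psi\le1+4\psi/k.$$
By symmetry, the bound $1+4|\psi|/k$ holds for all angles. The rotation by $2\pi l/q$ preserves $Q$. Therefore
$$\|R^{r+1}x\|_Q\le1+8\pi(r+1)\eta/C_1\qquad(x\in Q). \tag{6}$$

Let $C_Q\subseteq K_D$ be generated by the copies of $Q$ on the $p$-cycle and the copies of $g$ elsewhere. It contains $w_0$ and has $pk+r-1$ generators. We show that $\tau_u^\delta C_Q\subseteq C_Q$ for every word $u$ of length $n=pr+p$.

Let $x$ be a generator, and consider the paths in (5) which start at its node. A path containing an edge of the $r$-cycle maps $x$ to a non-negative multiple of some $R^jg$ at its end node. This vector lies in $C_Q$.

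There is at most one other path, namely the path $\omega_0$ which stays on the $p$-cycle. It returns to the starting node and gives $2^{-r-1}R^{r+1}x$. From the first visit of $\omega_0$ to node $0$, replace the next $r$ turns of the $p$-cycle by $p$ turns of the $r$-cycle. Because of the doubled edge, this yields $2^p$ paths.

These paths end at the same node as $\omega_0$, and their labels differ from those of $\omega_0$ in $pr$ places. Each maps $x$ to a non-negative multiple of $Rg$, and these multiples add up to $2^{-p-1}Rg$. Thus $\tau_u^\delta x$ is the sum of an element of $C_Q$ and a positive multiple of
$$2^{-r-1}R^{r+1}x+t^{pr}\,2^{-p-1}Rg .$$
By (6) and $\|Rg\|_Q\le2/3$, this vector lies in the cone over $Q$ provided that
$$2^{-r-1}\cdot8\pi(r+1)\eta/C_1\le t^{pr}\,2^{-p-1}/3 .$$
Since $t\ge\delta/4$, this holds for a suitable $C_1=C_1(p,r)$. Proposition 1 now gives $N(X^\delta)=O(k)$. □

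Recall that $\theta$ is *badly approximable* if $|\theta-l/q|\ge c/q^2$ for some $c>0$ and all fractions $l/q$. Quadratic irrationals are examples.

**Proposition 10** *Let $\theta$ be badly approximable. Then $N(X_{\theta,p,r}^\delta)$ has the exact order $\delta^{-pr/3}$ as $\delta\to0$. In particular:*

1. *For Jaeger's example with such an angle, the order is $\delta^{-1/3}$.*
2. *For every $m$ divisible by 6, some stationary process of dimension at most $m$, over at most four symbols, has $N(X^\delta)=\Omega(\delta^{-m^2/36})$.*

**Proof.** We have $\Phi_\theta(\eta)\ge\min_q\,(q+c/(q^2\eta))$, which is of order $\eta^{-1/3}$. Conversely, successive convergent denominators of $\theta$ have bounded ratios. So one of them is of order $\eta^{-1/3}$, and it satisfies $|\theta-l/q|\le q^{-2}$. Hence $\Phi_\theta(\eta)$ has order $\eta^{-1/3}$, and Proposition 9 applies.

For 1, take $p=r=1$. For 2, take $p=m/6$ and $r=3p+1$. □

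## 6 Discussion

The comparison of stationary OOMs and HMMs can be summarized in two points.

1. The processes generated by OOMs are precisely those which become finite HMMs under independent symbol noise of a rate $0<\delta<1$.
2. For a process without an HMM, what remains of the difference is a cost in states. It is polynomial in $1/\delta$, with an exponent controlled by the dimension.

The first point applies in particular to stationary sequences of measurements on a finite-dimensional quantum system. It also applies to the processes of [5], which have no finite-dimensional quantum model. Thus the separations between classical, quantum and general finite memories in [5, 11] all disappear if the detector can confuse any two outcomes, however rarely. The number of classical states needed may still be large.

Stationarity cannot be dropped. Consider the finite-dimensional, non-stationary binary process which emits a run of $a$'s and then $a'$ forever, where the run has length at least $k$ with the probability $s_k$ of (4). Put $\alpha=1-\delta/2$ and $\bar\alpha=\delta/2$. After noise, the initial word $a^k$ has probability
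$$\alpha^ks_k+\sum_{j<k}(s_j-s_{j+1})\,\alpha^j\bar\alpha^{\,k-j}.$$
Each term $\lambda^k$ of $s_k$ reappears here as $(\alpha\lambda)^k$, multiplied by the nonzero factor $\lambda(\alpha-\bar\alpha)/(\alpha\lambda-\bar\alpha)$. The only other term is a multiple of $\bar\alpha^k$. For small $\delta$, the dominant terms therefore still contain an irrational rotation. By the Perron–Frobenius theorem, no finite HMM produces such a sequence, whatever its initial distribution.

One quantitative question is left open. Propositions 4 and 10 place the worst exponent in dimension $m$ between a quadratic and a cubic function of $m$, and I have not determined its order. The upper bound allows a round state space of dimension about $m$ to be protected against about $m^2$ errors. In the examples, protection of that strength is achieved only for a two-dimensional disc. This suggests that the quadratic order is the true one.
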